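# Optimal High-Probability Complexity of Gradient Descent Ascent in Heavy-Tailed Nonconvex–Concave Games, With and Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha (2026) proved that clipped stochastic gradient descent-ascent (SGDA) reaches an $\varepsilon$-stationary point of a smooth nonconvex–concave game with high probability in $O(\varepsilon^{-(6p-4)/(p-1)})$ iterations, when the noise has a bounded $p$-th moment with $p\in(1,2]$. We determine the complexity of this problem jointly in $\varepsilon$ and the failure probability $\delta$. With $q=p/(p-1)$, it is
$$\Theta\big(\varepsilon^{-2q}(\varepsilon^{-2}+\log(1/\delta))\big).$$
The lower bound holds for all randomized algorithms, and SGDA attains it by clipping only the minimizing player. We also determine the complexity of optimally tuned SGDA with no clipping:
$$\Theta\big(\varepsilon^{-2q}(\varepsilon^{-2}+(\varepsilon^2\delta)^{-1/p})\big).$$
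Clipping therefore improves the order of the complexity exactly when $\delta\ll\varepsilon^{2(p-1)}$.

**Keywords:** min-max games, heavy-tailed noise, gradient clipping, high-probability complexity

## 1. Introduction

Robust and adversarial learning problems often take the form $\min_x\max_{y\in\mathcal Y}f(x,y)$, with $f$ nonconvex in $x$ and concave in $y$ (NC-C). Their stochastic gradients may have infinite variance, so the reliability of a single run matters. Ha (2026) gave the first high-probability guarantees for SGDA in this setting. With both players clipped, his Theorem 5.9 requires $O(\varepsilon^{-2q-4}\log^3(1/\delta))$ iterations. Zhu et al. (2026) later obtained the same power of $\varepsilon$ in expectation without clipping. These results leave open the optimal complexity and the benefit of clipping.

**Contributions.** We settle both questions for NC-C games (Table 1).

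- We prove that primal-clipped SGDA needs $O(\varepsilon^{-2q-2}+\varepsilon^{-2q}\log(1/\delta))$ iterations. This saves a factor $\varepsilon^{-2}$ and makes the confidence term additive. We drop Ha's assumption that the dual gradient vanishes at a maximizer. Unless $\delta$ is exponentially small, we also drop Lipschitz continuity in $x$.
- We prove a matching lower bound for every randomized algorithm, every $p\in(1,2]$ and every $\delta\le1/4$. The hard games satisfy all of Ha's assumptions.
- We prove matching upper and lower bounds for unclipped SGDA. It is optimal among all algorithms if and only if $\delta\gtrsim\varepsilon^{2(p-1)}$.

Ha's proof bounds the dual gap of the current iterate, which forces $x$ to move very slowly. Our potential instead contains a discounted average of past payoffs and the spread of past iterates. It only requires the maximizing player to have small discounted regret. Proofs are in Appendices A–C.

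**Table 1.** Gradient evaluations needed for $\varepsilon$-stationarity in NC-C games, with $q=p/(p-1)$ and other parameters fixed. H.P. marks high-probability results.

| Algorithm | Reference | Noise | Complexity | H.P. |
|---|---|---|---|---|
| SGDA | Lin et al. (2020) | $p=2$ | $O(\varepsilon^{-8})$ | no |
| SAPD+ | Zhang et al. (2022) | $p=2$ | $O(\varepsilon^{-6})$ | no |
| Zero-respecting | Wu et al. (2026); Song and Xu (2026) | $p=2$ | $\Omega(\varepsilon^{-6})$ | no |
| SGDA | Zhu et al. (2026) | $p\le2$ | $O(\varepsilon^{-2q-4})$ | no |
| Clipped SGDA | Ha (2026) | $p\le2$ | $O(\varepsilon^{-2q-4}\log^3(1/\delta))$ | yes |
| Primal-clipped SGDA | Theorem 4.4 | $p\le2$ | $O(\varepsilon^{-2q}(\varepsilon^{-2}+\log(1/\delta)))$ | yes |
| Any | Theorem 4.6 | $p\le2$ | $\Omega(\varepsilon^{-2q}(\varepsilon^{-2}+\log(1/\delta)))$ | yes |
| SGDA | Theorem 5.2 | $p\le2$ | $\Theta(\varepsilon^{-2q}(\varepsilon^{-2}+(\varepsilon^2\delta)^{-1/p}))$ | yes |

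## 2. Related Work

**Nonconvex–concave games.** Lin et al. (2020) analyzed SGDA through the Moreau envelope, building on Davis and Drusvyatskiy (2019). Our inequality (A2) comes from this approach. Under bounded variance, the rate $\varepsilon^{-6}$ is attained by proximal and damped extragradient methods (Zhang et al., 2022, 2026). Exponential averages of the iterates appear in smoothed GDA (Zhang et al., 2020b), and Ahn and Cutkosky (2024) use discounted regret for nonconvex minimization. Here both devices belong to the analysis only.

**Heavy-tailed noise.** The closest works are Ha (2026) and Zhu et al. (2026). Our clipping estimates, and the induction that keeps the potential bounded, follow Sadiev et al. (2023), Nguyen et al. (2023) and Ha (2026). Liu (2025) and Fatkhullin et al. (2025) prove in-expectation guarantees for unclipped projected methods. Our hitting-time estimate uses the truncation method of Fuk and Nagaev (1971).

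**Lower bounds.** Wu et al. (2026) and Song and Xu (2026) prove $\Omega(\varepsilon^{-6})$ for zero-respecting algorithms under bounded variance. Our hard game shares the architecture of Song and Xu: separable primal steps, a gate selecting the first unfinished coordinate, and a rescaled dual variable. We also use the random embedding and soft projection of Carmon et al. (2020), and Bernoulli oracles as in Arjevani et al. (2023) and Zhang et al. (2020a). To cover arbitrary algorithms, we use randomized rounding to limit what the primal gradient reveals about hidden dual directions.

## 3. Preliminaries

### 3.1. Nonconvex–Concave Games

**Assumption 3.1 (Smoothness).** The game $f:\mathbb R^{d_x}\times\mathcal Y\to\mathbb R$ is differentiable. Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $\ell(\|x-x'\|+\|y-y'\|)$.

**Assumption 3.2 (NC-C).** The set $\mathcal Y$ is compact and convex, with diameter at most $D$, and each $f(x,\cdot)$ is concave. The function $g(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies $g(x_0)-\inf g\le\Delta$.

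Let $L\in(0,\infty]$ be a common Lipschitz constant of the functions $f(\cdot,y)$. Let $y^*(x)$ be the maximizer of least norm. The Moreau envelope is
$$\Phi(x)=\min_u\{g(u)+\ell\|u-x\|^2\},$$
and $x$ is *$\varepsilon$-stationary* if $\|\nabla\Phi(x)\|\le\varepsilon$. As in Ha (2026), a run succeeds if one of its iterates is $\varepsilon$-stationary.

We use the following standard facts (Davis and Drusvyatskiy, 2019; Lin et al., 2020; Ha, 2026, Lemma 5.2). The minimizer $u$, called the proximal point, is unique. The gradient $\nabla\Phi$ is $2\ell$-Lipschitz, $\inf\Phi=\inf g$, and
$$\nabla\Phi(x)=2\ell(x-u)\in\partial g(u)=\operatorname{conv}\{\nabla_xf(u,y):y\in\arg\max f(u,\cdot)\}.\tag{1}$$
The last equality is Danskin's theorem.

### 3.2. Algorithms

Starting from $(x_0,y_0)$, the players alternate:
$$y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\gamma_t(\nabla_yf(x_t,y_t)+\xi_t^y)\big),\qquad x_{t+1}=x_t-\eta_tG_t.$$
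Write $d_t=\nabla_xf(x_t,y_{t+1})$. *SGDA* uses $G_t=d_t+\xi_t^x$. *Primal-clipped SGDA* uses $G_t=\operatorname{clip}_{\tau_t}(d_t+\xi_t^x)$, where $\operatorname{clip}_\tau$ is the projection onto the centered ball of radius $\tau$. Remark B.2 covers Ha's version, in which $x$ moves first and both players clip.

### 3.3. Noise Model

Let $\mathcal F_t$ be the history before round $t$. Let $\mathcal F_{t+1/2}$ also contain $\xi_t^y$.

**Assumption 3.3 (Heavy-tailed noise).** For some $p\in(1,2]$ and $\sigma>0$,
$$\mathbb E[\xi_t^y\mid\mathcal F_t]=0,\qquad\mathbb E[\|\xi_t^y\|^p\mid\mathcal F_t]\le\sigma^p,$$
and the same holds for $\xi_t^x$ given $\mathcal F_{t+1/2}$.

The case $p=2$ includes Ha's subgaussian model. Assumptions 3.1–3.3 are in force throughout. We take $\delta\in(0,1/4]$ and write $\Gamma=\log(2/\delta)$ and $q=p/(p-1)$. The letters $c,C$ denote positive universal constants, except in Section 5 and Appendix C.

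### 3.4. Schedules and Normalization

A deterministic sequence of accuracy levels $\alpha_t>0$ determines all parameters:
$$\beta_t=\Big(\frac{\alpha_t^2}{\ell D\sigma}\Big)^q,\quad\eta_t=\frac{\beta_t}{512\ell},\quad\gamma_t=\frac{\ell D^2\beta_t}{\alpha_t^2},\quad\tau_t=64\Big(\ell D+\alpha_t\Big(\frac\sigma{\alpha_t}\Big)^q\Big).\tag{2}$$
With $\alpha_{-1}=\alpha_0$, the sequence is *admissible* if
$$\alpha_0\le\tfrac12\min\{\sigma,\ell D\},\qquad(1-\beta_t)\alpha_{t-1}^2\le\alpha_t^2\le\alpha_{t-1}^2.\tag{3}$$

Replacing $f$ by $(f(Dx,Dy)-\inf g)/(\ell D^2)$ gives $\ell=D=1$ and $\inf g=0$. This divides $\varepsilon,\alpha_t,\sigma,L,\tau_t$ by $\ell D$, divides $\Delta$ by $\ell D^2$, and multiplies the step sizes by $\ell$. **The potential, all lemmas and the appendices use this normalization.** The theorems of the main text use the original units.

## 4. Nonconvex–Concave Games with Clipping

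### 4.1. A Potential with Discounted Memory

Fix an admissible schedule. We flag large dual noise by setting
$$e_t=\mathbf 1\{\gamma_t\|\xi_t^y\|>1\},\qquad h_t=\min\{1,\gamma_t^2\|\xi_t^y\|^2\},\qquad Z_t=(1-e_t)\gamma_t\big(\langle\xi_t^y,y_t-y_0\rangle,\ \xi_t^y\big).$$
Let $\hat y_t=y_{t+1}$ if $e_t=0$, and $\hat y_t=y^*(x_t)$ if $e_t=1$.

The *memory* consists of a probability measure $\mu_t$ on pairs $(x',y')$, a vector $m_t$ and a number $n_t$. It is *fresh* if $\mu_t$ is the point mass at $(x_t,y^*(x_t))$, $m_t=0$ and $n_t=0$. It starts fresh and evolves by
$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\,\mathrm{Dirac}(x_t,\hat y_t),$$
$$m_{t+1}=(1-\beta_t)m_t+\alpha_t^2Z_t,\qquad n_{t+1}=(1-\beta_t)n_t+\alpha_t^2h_t.$$
Define
$$A_t=\int f\,d\mu_t,\quad z_t=\int x'\,d\mu_t,\quad M_t=\int\|x_t-x'\|^2d\mu_t,\quad N_t=\sqrt{\alpha_{t-1}^4+\|m_t\|^2}+n_t.$$
Our potential is
$$P_t=\Phi(x_t)+\tfrac1{128}A_t+M_t+N_t.$$

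The first lemma shows that $N_t$ bounds the discounted regret. Its upward jumps are bounded, although the dual player does not clip.

**Lemma 4.1 (Dual progress).** For every $y\in\mathcal Y$,
$$r_t(y):=\int f(x',y)\,d\mu_t-A_t\le2N_t.\tag{4}$$
Moreover,
$$N_{t+1}\le(1-\beta_t)N_t+\alpha_t^2(\beta_t+\omega_t-e_t),\tag{5}$$
where $\omega_t$ is $\mathcal F_{t+1/2}$-measurable and satisfies
$$|\omega_t|\le5,\qquad\mathbb E[\omega_t\mid\mathcal F_t]\le5\beta_t,\qquad\mathbb E[|\omega_t|^r\mid\mathcal F_t]\le5^r\beta_t\quad(r\in\{p,2\}).$$

Write
$$a_t=\|\nabla\Phi(x_t)\|,\quad S_t=a_t^2+4M_t,\quad v_t=\nabla\Phi(x_t)+2(x_t-z_t),\quad\theta_t=G_t-d_t.$$
Jensen's inequality gives $\|x_t-z_t\|^2\le M_t$, so $\|v_t\|^2\le2S_t$.

**Lemma 4.2 (Potential improvement).** For either algorithm,
$$P_t\ge\tfrac{129}{128}\Phi(x_t)+\tfrac12M_t\ge\tfrac18S_t,\tag{6}$$
$$P_{t+1}-P_t\le-\tfrac3{16}\eta_tS_t-\eta_t\langle v_t,\theta_t\rangle+6\eta_t^2\|\theta_t\|^2+\alpha_t^2(2\beta_t+\omega_t).\tag{7}$$

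A clipped step makes less progress when the gradient is large. Accordingly, let $Q_t=S_t$ if $a_t\le\tau_t/4$, and $Q_t=\tau_ta_t$ otherwise.

**Lemma 4.3 (Potential improvement with clipping).** Primal-clipped SGDA satisfies
$$P_{t+1}-P_t\le-\tfrac1{32}\eta_tQ_t+\alpha_t^2(3\beta_t+\omega_t)+X_t,\tag{8}$$
where
$$\mathbb E[X_t\mid\mathcal F_{t+1/2}]=0,\qquad|X_t|\le b_t,\qquad\mathbb E[X_t^2\mid\mathcal F_{t+1/2}]\le b_t\eta_t(Q_t+\alpha_t^2)$$
for an $\mathcal F_t$-measurable $b_t\le C\alpha_0^2(1+\min\{\sqrt{S_t},L+\sigma^q\})$.

### 4.2. Convergence Guarantees

Define
$$\chi(\alpha)=1+\min\Big\{\frac{\alpha^2\Gamma}{\ell^2D^2},\ \frac L{\ell D}+\Big(\frac\sigma{\ell D}\Big)^q\Big\}.$$
If $\Gamma\le(\ell D/\varepsilon)^2$, then $\chi(\varepsilon)\le2$, even when $L=\infty$. If $L<\infty$, as Ha assumes, then $\chi(\varepsilon)$ is bounded independently of $\varepsilon$ and $\delta$.

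**Theorem 4.4 (Primal-clipped SGDA with fixed step sizes).** There are universal constants $c,C$ with the following property. Let $0<\varepsilon\le\min\{\sigma,\ell D\}$ and use (2) with $\alpha_t=c\varepsilon$. If
$$T\ge C^q\Big(\frac{\ell\Delta}{\varepsilon^2}+\chi(\varepsilon)\Gamma\Big)\Big(\frac{\ell D\sigma}{\varepsilon^2}\Big)^q,$$
then, with probability at least $1-\delta$,
$$\min_{t<T}\|\nabla\Phi(x_t)\|\le\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|\le\varepsilon.$$

These parameters do not depend on $\Delta$, $L$ or $\delta$. The next schedule also needs no target accuracy or horizon.

**Theorem 4.5 (Primal-clipped SGDA with decaying step sizes).** Use (2) with $\alpha_0=\frac12\min\{\sigma,\ell D\}$ and $\alpha_t=\alpha_0(1+\beta_0t)^{-1/(2q+2)}$. For each $T\ge1/\beta_0$, with probability at least $1-\delta$,
$$\min\Big\{\ell^2D^2,\ \min_{t<T}\|\nabla\Phi(x_t)\|^2\Big\}\le C\,\frac{\ell\Delta+\alpha_0^2(\chi(\alpha_0)\Gamma+\log T)}{(\beta_0T)^{(p-1)/(2p-1)}}.$$

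The corresponding exponent in Ha's Theorem 5.10 is $(p-1)/(3p-2)$.

### 4.3. A Matching Lower Bound

A *randomized algorithm* knows the problem parameters, the dimensions and $\mathcal Y$. It chooses each query in $\mathbb R^{d_x}\times\mathcal Y$ as a measurable function of its internal randomness and the earlier answers. Each answer contains both stochastic partial gradients, drawn with a fresh seed.

**Theorem 4.6 (Lower bound for all algorithms).** There is a universal $c>0$ with the following property. Suppose $0<\varepsilon\le c\min\{\sigma,\ell D,\sqrt{\ell\Delta}\}$ and
$$T\le c^q\Big(\frac{\ell\Delta}{\varepsilon^2}+\log\frac1\delta\Big)\Big(\frac{\ell D\sigma}{\varepsilon^2}\Big)^q.$$
For every randomized algorithm there is an instance of Assumptions 3.1–3.3, with initial point $(0,0)$, on which none of the first $T$ queries is $\varepsilon$-stationary with probability greater than $\delta$. The instance has $L\le\sqrt{\ell\Delta}$ and $\nabla_yf(x,y^*(x))=0$ for all $x$.

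For such $\varepsilon$ and $\Gamma\le(\ell D/\varepsilon)^2$, Theorems 4.4 and 4.6 match in all of $\ell,D,\sigma,\Delta,\varepsilon,\delta$, up to a factor depending only on $p$.

## 5. Nonconvex–Concave Games without Clipping

Fix $p$ and finite positive $\ell,L,D,\sigma,\Delta$. In this section, constants may depend on these parameters, but not on $\varepsilon$, $\delta$ or the dimensions.

Let $T^\star(\varepsilon,\delta)$ be the least number of queries with which some algorithm succeeds with probability at least $1-\delta$ on every instance. Let $T^{\rm SGDA}(\varepsilon,\delta)$ be the corresponding number of rounds for unclipped SGDA. Here we optimize over deterministic positive step sizes with $\eta_t$ nonincreasing. The step sizes may depend on the fixed parameters, $\varepsilon$ and $\delta$.

One large primal jump increases $M_t$ quadratically but increases $\Phi$ only linearly. We therefore refresh the memory after such jumps. This changes the potential but not the algorithm.

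**Lemma 5.1 (Potential improvement without clipping).** Run SGDA with (2) and a sufficiently small constant level $\alpha_t=\alpha$. There is a nonnegative adapted process $P_t$ with $P_0\le2\Delta+\alpha^2$ and
$$P_{t+1}-P_t\le-\tfrac3{16}\eta a_t^2+Y_t,$$
where $\mathbb E[Y_t\mid\mathcal F_t]\le8\beta\alpha^2$ and $\mathbb E[|Y_t|^p\mid\mathcal F_t]\le C\beta\alpha^{2p}$.

**Theorem 5.2 (Complexity with and without clipping).** For all sufficiently small $\varepsilon$, uniformly in $\delta\in(0,1/4]$,
$$T^\star(\varepsilon,\delta)\asymp\varepsilon^{-2q}\Big(\varepsilon^{-2}+\log\frac1\delta\Big),\qquad T^{\rm SGDA}(\varepsilon,\delta)\asymp\varepsilon^{-2q}\Big(\varepsilon^{-2}+(\varepsilon^2\delta)^{-1/p}\Big).$$
Primal-clipped SGDA attains the first bound. Both bounds are attained with the constant step sizes of Theorem 4.4.

The two quantities have the same order exactly when $\delta\gtrsim\varepsilon^{2(p-1)}$. In particular, unclipped SGDA is optimal at every fixed confidence level. This is consistent with Ha's Proposition 4.7, which concerns the average squared gradient in an unconstrained quadratic game.

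## 6. Conclusion

In heavy-tailed NC-C games, SGDA has the optimal dependence on accuracy with or without clipping. Clipping the minimizing player replaces a polynomial confidence term by the optimal logarithmic one. Our schedules require $p,\sigma,\ell,D$, and our lower bounds use high dimension. We do not address the nonconvex–PL results of Ha (2026).

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
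- I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 1971.
- J. Ha. High probability convergence guarantees of stochastic gradient descent ascent in structured nonconvex min-max games. *COLT*, 2026.
- T. Lin, C. Jin and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.
- T. D. Nguyen, T. H. Nguyen, A. Ene and H. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. *ICML*, 2023.
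- J. Song and Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.
- Q. Wu, Z. Gu and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
- H. Zhang, M. Zhang, Z. Xu and Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.
- J. Zhang, S. P. Karimireddy et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020a.
- J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020b.
- X. Zhang, N. S. Aybat and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.
- T. Zhu, Y. Xu and X. Ji. The role of gradient modification in heavy-tailed nonconvex stochastic min-max optimization. arXiv:2609.06064, 2026.

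## Appendix A. Preliminary Lemmas

Recall that $\ell=D=1$ and $\inf g=0$. We omit the index $t$ within one-step calculations.

### A.1. Elementary Tools

**Lemma A.1.** For an admissible schedule, $\tau_t$ is nondecreasing and
$$\beta\le\tfrac1{16},\qquad\gamma=\beta/\alpha^2\le\tfrac14,\qquad(\gamma\sigma)^p=\beta,$$
$$\tau\ge64\max\{1,\sigma\},\quad\sigma^p\tau^{1-p}\le\alpha,\quad\eta\tau\le\alpha^2/10,\quad\eta\tau^2\le16\alpha^2(1+\sigma^q).$$

*Proof.* Put $s=\sigma/\alpha\ge2$. Then $\beta=(\alpha/s)^q\le\alpha^2/4\le1/16$ and $\gamma\sigma=\beta^{1-1/q}=\beta^{1/p}$.

The threshold $\tau=64(1+\alpha s^q)$ is decreasing in $\alpha$ and is at least $64\max\{1,\sigma\}$. Since $q(p-1)=p$, the bound $\tau\ge\alpha s^q$ gives $\sigma^p\tau^{1-p}\le\alpha$. Finally,
$$\beta\tau=64(\beta+\alpha^{q+1})\le48\alpha^2,\qquad\beta\tau^2\le8192(\beta+\alpha^2\sigma^q).$$
Divide both by $512$. ∎

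### A.2. Properties of NC-C Games

**Lemma A.2.** For all $(x,y)$, with $a=\|\nabla\Phi(x)\|$, we have $a\le L$, $a^2\le4\Phi(x)$, $g(x)\le\Phi(x)+L^2/4$, and
$$\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le a/2+1,\tag{A1}$$
$$2(f(x,y)-\Phi(x))\le\langle\nabla\Phi(x),\nabla_xf(x,y)\rangle-a^2/4.\tag{A2}$$

*Proof.* The proximal point $u$ satisfies $\|x-u\|=a/2$. Thus (1) gives $a\le L$ and (A1). The function $\Phi$ is nonnegative and $2$-smooth, so $a^2\le4\Phi(x)$. Also $\Phi(x)\ge\min_{r\ge0}\{g(x)-Lr+r^2\}=g(x)-L^2/4$. Finally, smoothness gives
$$\Phi(x)\ge f(u,y)+\|x-u\|^2\ge f(x,y)-\langle\nabla_xf(x,y),x-u\rangle+\tfrac12\|x-u\|^2,$$
which is (A2). ∎

### A.3. Martingale Tools

In the next two lemmas, $\mathbb E_t$ denotes conditional expectation at time $t$ of a filtration, and $X_t$ is measurable at time $t+1$. The first lemma is a standard form of the inequality of Freedman (1975).

**Lemma A.3.** Suppose $|X_t|\le b$ for a deterministic $b>0$. With probability at least $1-\delta/2$, for all $k$,
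$$\sum_{t<k}X_t\le\sum_{t<k}\big(\mathbb E_tX_t+\mathbb E_tX_t^2/b\big)+b\Gamma.$$

*Proof.* We have $e^u\le1+u+u^2$ for $|u|\le1$. Hence $\exp\sum_{t<k}\big((X_t-\mathbb E_tX_t)/b-\mathbb E_tX_t^2/b^2\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality. ∎

**Lemma A.4 (Hitting times).** Suppose $\mathbb E_tX_t=0$ and $\mathbb E_t|X_t|^p\le A\beta$. Let $U_t\ge0$ be adapted, with $U_0\le K$ and $K\ge1$. Let $\varsigma$ be a stopping time such that $U_{t+1}\le U_t-\beta+X_t$ whenever $t<\varsigma$. If $N:=\beta T\ge2K$, then
$$\mathbb P(\varsigma\ge T)\le C_{p,A}\,KN^{-p}.$$

*Proof.* The process $U_{t\wedge\varsigma}+\beta(t\wedge\varsigma)$ is a nonnegative supermartingale, so $\beta\,\mathbb E\varsigma\le K$. With $b=N/(4q)$, Markov's inequality gives
$$\mathbb P(\exists t<\varsigma:X_t>b)\le A\beta b^{-p}\,\mathbb E\varsigma\le A(4q)^pKN^{-p}.$$
Outside this event, $\varsigma\ge T$ implies $\sum_{t<T}X_t'\ge N-K\ge N/2$, where $X_t'=\min\{X_t,b\}$.

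We use $e^u\le1+u+|u|^pe^{\max\{u,0\}}$ for real $u$, and $u^p\le e^u$ for $u\ge0$. Since $\mathbb E_tX_t'\le0$, for $\lambda>0$ we get
$$\mathbb E_te^{\lambda X_t'}\le\exp(A\beta\lambda^pe^{\lambda b})\le\exp(A\beta b^{-p}e^{2\lambda b}).$$
Choose $\lambda$ so that $e^{2\lambda b}=N^{p-1}$. Then $\lambda N/2=p\log N$, and
$$\mathbb P\Big(\sum_{t<T}X_t'\ge N/2\Big)\le e^{A(4q)^p}N^{-p}.$$
Add the two probabilities. ∎

## Appendix B. Proofs for Section 4

### B.1. Lemma 4.1

**Step 1: One ascent step.** Put $k_t(y)=\frac12(1-\|y_t-y\|^2)\in[0,\frac12]$ and $w(y)=(1,y_0-y)$, so that $\|w(y)\|\le\sqrt2$. We claim
$$\gamma_t\big(f(x_t,y)-f(x_t,\hat y_t)\big)\le k_{t+1}(y)-k_t(y)+\langle Z_t,w(y)\rangle+h_t.\tag{B1}$$
If $e_t=1$, the left side is nonpositive and the right side is at least $1/2$. This case uses only $y_{t+1}\in\mathcal Y$.

If $e_t=0$, we use the usual projected-ascent estimate. Let $s=y_{t+1}-y_t$. Concavity and smoothness give
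$$f(x_t,y)-f(x_t,y_{t+1})\le\langle\nabla_yf(x_t,y_t),y-y_{t+1}\rangle+\tfrac12\|s\|^2.$$
The optimality condition of the projection gives
$$\gamma_t\langle\nabla_yf(x_t,y_t)+\xi_t^y,y-y_{t+1}\rangle\le k_{t+1}(y)-k_t(y)-\tfrac12\|s\|^2.$$
Young's inequality gives
$$\gamma_t\langle\xi_t^y,y_{t+1}-y\rangle\le\langle Z_t,w(y)\rangle+h_t+\tfrac14\|s\|^2.$$
Since $\gamma_t\le1/2$, these three inequalities prove (B1).

**Step 2: Discounted regret.** We show by induction that
$$r_t(y)\le\alpha_{t-1}^2k_t(y)+\langle m_t,w(y)\rangle+n_t.\tag{B2}$$
A fresh memory has $r_t\le0$, so it satisfies (B2). For the induction step, write
$$r_{t+1}(y)=(1-\beta_t)r_t(y)+\beta_t\big(f(x_t,y)-f(x_t,\hat y_t)\big).$$
Insert (B2) and (B1), using $\beta_t=\alpha_t^2\gamma_t$. The coefficient of $k_t(y)$ is $(1-\beta_t)\alpha_{t-1}^2-\alpha_t^2$, which is nonpositive by (3). This proves (B2). Therefore $r_t(y)\le\frac12\alpha_{t-1}^2+\sqrt2\|m_t\|+n_t\le2N_t$.

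**Step 3: Drift.** The function $\Psi(m)=\sqrt{\alpha_t^4+\|m\|^2}$ is convex, $1$-Lipschitz and $\alpha_t^{-2}$-smooth. Let $\nu_t=\nabla\Psi((1-\beta_t)m_t)$. Since $\|Z_t\|^2\le2h_t$,
$$\Psi(m_{t+1})\le(1-\beta_t)\Psi(m_t)+\alpha_t^2(\beta_t+\langle\nu_t,Z_t\rangle+h_t).$$
Add the recursion for $n_t$, and use $\alpha_t\le\alpha_{t-1}$ and $e_t\le h_t$. This gives (5) with $\omega_t=\langle\nu_t,Z_t\rangle+3h_t$.

We have $|\omega_t|\le5\min\{1,\gamma_t\|\xi_t^y\|\}$, so the bounds on $|\omega_t|$ and its moments follow from $(\gamma_t\sigma)^p=\beta_t$. Likewise $\mathbb E[h_t\mid\mathcal F_t]\le\beta_t$. Unbiasedness gives
$$\|\mathbb E[Z_t\mid\mathcal F_t]\|\le\sqrt2\,\mathbb E[e_t\gamma_t\|\xi_t^y\|\mid\mathcal F_t]\le\sqrt2\beta_t.$$
Hence $\mathbb E[\omega_t\mid\mathcal F_t]\le5\beta_t$. ∎

### B.2. Lemma 4.2

Write $f_t=f(x_t,\hat y_t)$ and $\hat d_t=\nabla_xf(x_t,\hat y_t)$.

**Step 1: Two consequences of small regret.** Apply (4) at $y=\hat y_t$ and use smoothness in $x$. This gives
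$$f_t-A_t\le\langle\hat d_t,x_t-z_t\rangle+\tfrac12M_t+2N_t.\tag{B3}$$
For each $y$, the function $u\mapsto f(u,y)+\|u-x_t\|^2$ is convex. By Jensen's inequality and (4),
$$f(z_t,y)+\|z_t-x_t\|^2\le A_t+M_t+2N_t.$$
Maximizing over $y$ yields
$$\Phi(x_t)\le A_t+M_t+2N_t.\tag{B4}$$
Substitute this lower bound on $A_t$ into $P_t$ and use $a_t^2\le4\Phi(x_t)$. This proves (6).

**Step 2: Increments.** We have
$$\Phi(x_{t+1})-\Phi(x_t)\le-\eta\langle\nabla\Phi(x_t),G\rangle+\eta^2\|G\|^2,\qquad A_{t+1}-A_t=\beta(f_t-A_t).$$
Also,
$$\begin{aligned}M_{t+1}&=(1-\beta)\big(M_t-2\eta\langle x_t-z_t,G\rangle\big)+\eta^2\|G\|^2\\&\le(1-\beta/2)M_t-2\eta\langle x_t-z_t,G\rangle+2\eta^2\|G\|^2,\end{aligned}$$
because $2\beta\eta\langle x_t-z_t,G\rangle\le\beta^2M_t+\eta^2\|G\|^2$. Add these relations and (5), using $\beta=512\eta$:
$$P_{t+1}-P_t\le-\eta\langle v,G\rangle+3\eta^2\|G\|^2+4\eta(f_t-A_t)-256\eta M-512\eta N+\alpha^2(\beta+\omega-e).\tag{B5}$$

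**Step 3: Cancellation.** Split
$$4(f_t-A_t)=2(f_t-A_t)+2(f_t-\Phi(x_t))+2(\Phi(x_t)-A_t).$$
By (B3), (A2) and (B4), this is at most $\langle v,\hat d\rangle-a^2/4+3M+8N$. Therefore
$$P_{t+1}-P_t\le-\tfrac14\eta S+\eta\langle v,\hat d-d\rangle-\eta\langle v,\theta\rangle+6\eta^2\|d\|^2+6\eta^2\|\theta\|^2+\alpha^2(\beta+\omega-e).$$
Since $\|\hat d-d\|\le e$ and $16\eta\le\alpha^2$,
$$\eta\langle v,\hat d-d\rangle\le\tfrac1{32}\eta S+\alpha^2e.$$
By (A1) and Lemma A.1,
$$6\eta^2\|d\|^2\le27\eta^2a^2+12\eta^2\le\tfrac1{32}\eta S+\beta\alpha^2.$$
Together these give (7). ∎

### B.3. Lemma 4.3

Expectations here are conditional on $\mathcal F_{t+1/2}$. We have
$$x_{t+1}-z_{t+1}=(1-\beta_t)(x_t-z_t)-\eta_tG_t.$$
Since $\tau_t$ is nondecreasing, induction gives $\|x_t-z_t\|\le\tau_t/512$.

Set $b=4\alpha^2+3\eta\tau\max\{\|v\|,a\}$. The maximum is at most $\min\{\sqrt{2S},L+\tau/256\}$. Lemma A.1 then gives the asserted bound on $b$.

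**Case 1: $a\le\tau/4$.** By (A1), $\|d\|\le\tau/2$. Nonexpansiveness of clipping gives $\|\theta\|\le\min\{\|\xi^x\|,3\tau/2\}$. Also $\|\theta-\xi^x\|\le\|\xi^x\|\mathbf 1\{\|\xi^x\|>\tau/2\}$. Hence
$$\|\mathbb E\theta\|\le2\sigma^p\tau^{1-p}\le2\alpha,\qquad\eta\,\mathbb E\|\theta\|^2\le\tfrac32\eta\sigma^p\tau^{2-p}\le\alpha^2.$$
Define
$$X=-\eta\langle v,\theta-\mathbb E\theta\rangle+6\eta^2(\|\theta\|^2-\mathbb E\|\theta\|^2).$$
Inequality (8) follows from (7), because $2\alpha\|v\|\le S/32+64\alpha^2$ and $70\eta\le\beta$. Moreover,
$$|X|\le3\eta\tau\|v\|+14\eta^2\tau^2\le b,$$
$$\mathbb EX^2\le(2\eta^2\|v\|^2+162\eta^4\tau^2)\,\mathbb E\|\theta\|^2\le4\alpha^2\eta(S+\alpha^2).$$

**Case 2: $a>\tau/4$.** Now $a\ge16$, so by (A1) both $d$ and $\hat d$ lie within $9a/16$ of $\nabla\Phi(x_t)$. The cosine of the angle between $d$ and $\nabla\Phi(x_t)$ is therefore at least $4/5$, and $\|\operatorname{clip}_\tau d\|\ge7\tau/64$. Since $\|\mathbb EG-\operatorname{clip}_\tau d\|\le\sigma\le\tau/64$,
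$$\langle\nabla\Phi(x_t),\mathbb EG\rangle\ge\Big(\frac45\cdot\frac7{64}-\frac1{64}\Big)\tau a\ge\frac{\tau a}{16}.$$
Insert (B3) into (B5). The terms in $M$ and $N$ have negative coefficients, and
$$(2\tau+4\|\hat d\|)\|x_t-z_t\|+3\eta\tau^2\le\frac\tau{512}\Big(2\tau+\frac{25}4a+3\beta\tau\Big)\le\frac{\tau a}{32}.$$
This proves (8) with $X=-\eta\langle\nabla\Phi(x_t),G-\mathbb EG\rangle$. Finally, $|X|\le2\eta\tau a\le b$ and $\mathbb EX^2\le(\eta\tau a)^2\le b\eta Q$. ∎

### B.4. A Bound for All Admissible Schedules

**Theorem B.1.** Fix $T\ge1$ and put
$$\Lambda=\Delta+\sum_{t<T}\beta_t\alpha_t^2+\chi(\alpha_0)\alpha_0^2\Gamma.$$
With probability at least $1-\delta$, primal-clipped SGDA satisfies $\sum_{t<T}\beta_tQ_t\le C\Lambda$.

*Proof.* Let $C_*\ge1$ be a constant chosen below. The other constants do not depend on it. Put $I_t=\mathbf 1\{S_t\le C_*\Lambda\}$. By Lemma 4.3,
$$I_tb_t\le\bar b:=C\alpha_0^2\big(1+\min\{\sqrt{C_*\Lambda},L+\sigma^q\}\big).$$
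We claim $\bar b\,\Gamma\le C\sqrt{C_*}\Lambda$. This is immediate if $\chi(\alpha_0)=1+L+\sigma^q$. Otherwise $\Lambda\ge\alpha_0^2\Gamma+\alpha_0^4\Gamma^2$, so $\alpha_0^2\Gamma\le\min\{\Lambda,\sqrt\Lambda\}$ and the claim again follows.

Apply Lemma A.3 to $I_tX_t$ with bound $64\bar b$, and to $\alpha_t^2\omega_t$ with bound $5\alpha_0^2$. With probability at least $1-\delta$, for all $k\le T$,
$$\sum_{t<k}I_tX_t\le\frac1{64}\sum_{t<k}\eta_t(Q_t+\alpha_t^2)+64\bar b\,\Gamma,\qquad\sum_{t<k}\alpha_t^2\omega_t\le10\sum_{t<k}\beta_t\alpha_t^2+5\alpha_0^2\Gamma.$$
On this event, suppose $I_t=1$ for all $t<k$. Sum (8), and use (6) and $P_0\le2\Delta+\alpha_0^2$:
$$\frac{S_k}8+\frac1{64}\sum_{t<k}\eta_tQ_t\le C'\sqrt{C_*}\Lambda.$$
If $\sqrt{C_*}\ge8C'$, this forces $I_k=1$. Induction from $k=0$ therefore proves the last display for $k=T$. ∎

**Remark B.2 (Ha's conventions).** The upper bounds persist under each of the following changes.

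1. If $x$ moves first, skip the dual update in round $0$ and set $e_0=h_0=1$, $Z_0=0$. The pathwise inequalities hold with $\omega_0=3$, at an extra cost of $3\alpha_0^2$.
2. Ha's assumptions imply $\|\nabla_yf\|\le1$. Dual clipping at any threshold at least $1+1/\gamma_t$ then acts only when $e_t=1$. In that case we use only $y_{t+1}\in\mathcal Y$.
3. If $a_0\le\tau_0/256$, as happens in Theorem 4.4 for small $\varepsilon$, then $\Delta$ can be replaced in Theorem B.1 by $\Phi(x_0)-\inf\Phi$. Start with $\mu_0=\mathrm{Dirac}(u,y^*(u))$, where $u$ is the proximal point of $x_0$. Then $r_0\le0$, $\|x_0-z_0\|\le\tau_0/512$ and $P_0\le2\Phi(x_0)+\alpha_0^2$.

### B.5. Theorems 4.4 and 4.5

By definition, $Q_t\ge a_t\min\{a_t,\tau_t\}$.

**Fixed step sizes.** For constant $\alpha$ this implies $a_t\le\alpha+Q_t/\alpha$. If $\beta T\ge\Delta/\alpha^2+\chi(\alpha)\Gamma$, then $\Lambda\le2\beta T\alpha^2$. Theorem B.1 gives $T^{-1}\sum_{t<T}a_t\le C\alpha$. Take $\alpha=c\varepsilon$ with $c\le\min\{1/200,1/C\}$. This proves Theorem 4.4.

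**Decaying step sizes.** Here $\beta_t=\beta_0(1+\beta_0t)^{-q/(q+1)}$. The schedule is admissible because, for $t\ge1$,
$$\frac{\alpha_t^2}{\alpha_{t-1}^2}\ge1-\frac{\beta_0}{1+\beta_0t}\ge1-\beta_t.$$
For $\beta_0T\ge1$,
$$\sum_{t<T}\beta_t\alpha_t^2\le\alpha_0^2(1+\log T),\qquad\sum_{t<T}\beta_t\ge T\beta_T\ge\tfrac12(\beta_0T)^{1/(q+1)}.$$
Apply Theorem B.1, using $Q_t\ge\min\{a_t^2,1\}$ and $1/(q+1)=(p-1)/(2p-1)$. ∎

### B.6. Theorem 4.6

The notation introduced in this proof is local to it.

**Step 1: Construction.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$\phi(t)=1-\psi(4t),\qquad H(t)=\int_0^t\big(\psi(s/2)-\psi(2s)\big)\,ds.$$
Then $H'\ge0$ and $|H|\le4$. Also $H=0$ on $[-\frac12,\frac12]$, and $H'(t)=1$ for $1\le|t|\le2$. Fix $\nu\in(0,1]$ with $2\nu(\|\phi'\|_\infty+\|\phi''\|_\infty)\le1/2$.

Let $x,y\in(\mathbb R^n)^K$ with $\|y\|\le2$. For $i\le K$, let $u_i,v_i$ be unit vectors supported on block $i$, with entries $\pm n^{-1/2}$ there. Put $b_i=\langle v_i,y\rangle$. For $a\in\mathbb R^K$ define
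$$\Sigma_i=\sum_{j<i}\psi(a_j)^2,\qquad s_i(a)=\psi(a_i)\psi(4\Sigma_i),\qquad F(a,y)=\sum_is_i(a)\big(b_i-\nu a_i\phi(b_i)\big).$$

We first bound the derivatives of $F$. The set $I=\{i:\Sigma_i\le1/2\}$ is an initial segment, so $\sum_{i\in I}\psi(a_i)^2\le3/2$. For $i\notin I$, the function $s_i$ vanishes near $a$. In particular $\|s\|^2\le3/2$.

Along a unit direction $e$, the first two derivatives of $\Sigma_i$ are bounded by $C$ for $i\in I$, by Cauchy–Schwarz. The first two derivatives of $s_i$ and of $a_is_i$ are therefore bounded by $C(|e_i|+\psi(a_i))$. Thus the vectors $(s_i)$ and $(a_is_i)$, and their first two directional derivatives, have norm at most $C$. The same is true of $(b_i)$ and $(\phi(b_i))$, because $|\phi(t)|\le4|t|$. Hence the gradient and Hessian of $F$ are bounded by a universal constant $C_0$. Put $C_1=C_0+1$.

Let $\pi(x)=\psi(\|x\|/R)x$. It equals $x$ for $\|x\|\le R$, and it satisfies $\|\pi\|\le2R$, $\|D\pi\|\le C_\pi$ and $\|D^2\pi\|\le C_\pi/R$. Choose $R=2+8C_\pi C_1\sqrt K/\nu$. Let $r\ge0$ be the Huber function with $r(0)=0$ and $\nabla r(x)=\frac\nu4\operatorname{clip}_Rx$. With $a_i(x)=\langle u_i,\pi(x)\rangle$, define
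$$\bar f(x,y)=-C_1\sum_iH(a_i(x))+F(a(x),y)-\tfrac12\|y\|^2+r(x),\qquad\bar g(x)=\max_{\|y\|\le2}\bar f(x,y).$$

**Step 2: Regularity.** The $a$-gradient of the first two terms has norm at most $2C_1\sqrt K$. Since $R\asymp\sqrt K$, the chain rule shows that $\nabla\bar f$ is $\ell_0$-Lipschitz for a universal $\ell_0\ge C_\pi$. It also gives $\|\nabla_x\bar f\|\le C\sqrt K$.

By the choice of $\nu$, the function $\bar f(x,\cdot)$ is $\frac12$-strongly concave on the whole space. Its unconstrained maximizer satisfies
$$y=\sum_is_i\big(1-\nu a_i\phi'(b_i)\big)v_i,$$
so its norm is at most $\frac32\sqrt{3/2}<2$. The maximizer is therefore interior and unique, and $\nabla\bar g(x)=\nabla_x\bar f(x,y^*(x))$. Finally, $\bar g(0)=1/2$ and $\bar g\ge\bar f(\cdot,0)\ge-4C_1K$.

**Step 3: Large gradients.** We claim
$$|a_K(x)|<1\quad\Longrightarrow\quad\|\nabla\bar g(x)\|\ge\nu/2.\tag{B6}$$
If $\|x\|\ge R$, then $\|\nabla\bar g\|\ge\nu R/4-2C_\pi C_1\sqrt K=\nu/2$.

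Suppose $\|x\|<R$. If $1\le|a_i|\le2$ for some $i$, then
$$\langle u_i,\nabla\bar g\rangle\le-C_1+C_0+\nu/2\le-\nu/2.$$
Otherwise, let $i$ be the first index with $|a_i|<1$. All earlier indices have $|a_j|>2$, so $s$ equals the $i$-th basis vector near $a$. Since $\phi(1)=1$ and $\phi'(1)=0$, the maximizer is $v_i$. Hence
$$\langle u_i,\nabla\bar g\rangle=-C_1H'(a_i)-\nu+\nu a_i/4\le-\nu/2.$$

**Step 4: The oracle.** Fix $\theta\in(0,1/2]$. At each query, draw independently $B\sim\mathrm{Bernoulli}(\theta)$ and $U$ uniform on $[0,1)$. Set $\hat b_i=\lfloor Kb_i+U\rfloor/K$ and return
$$\nabla_x\bar f+\sum_i(\hat b_i-b_i)\nabla_x[s_i(a(x))],\qquad\nabla_y\bar f+(B/\theta-1)\sum_is_iv_i.$$
Both estimates are unbiased. The primal noise is bounded by $C$, since $\|\hat b-b\|\le1$. The dual noise has $L^p$ norm at most $C\theta^{-1/q}$. Each $\hat b_i$ takes at most $4K+1$ values.

Call a query *$k$-blind* if $|a_j|<1/2$ for all $j\ge k$ and $|b_k|<1/4$. Near such a query, $H(a_j)=0$ for $j\ge k$, $s_j=0$ for $j>k$, and $\phi(b_k)=0$. So the only term of $\bar f$ involving $(u_j,v_j)_{j\ge k}$ is $\psi(4\Sigma_k)b_k$. The answer is therefore a fixed function $\mathcal A_k$ of
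$$\text{the query},\quad(B,U),\quad(u_i,v_i)_{i<k},\quad\hat b_k,\quad Bv_k.$$

**Step 5: Progress is slow.** Draw all signs in the vectors $u_i,v_i$ independently and uniformly. Condition on the algorithm's randomness and all oracle seeds, and suppose $\sum_{t<T}B_t\le K-1$. Put $k_t=1+\sum_{s<t}B_s$.

Consider the simulated run that always answers query $t$ using $\mathcal A_{k_t}$. Its queries agree with those of the real run up to and including the first query $t$ that is not $k_t$-blind.

For $s<t$, the event $B_s=1$ implies $k_s<k_t$. So simulated query $t$ is determined by $(u_i,v_i)_{i<k_t}$ and the earlier rounded numbers. Given these vectors, it belongs to a list of at most $(4K+1)^T$ points. This list is independent of $(u_j,v_j)_{j\ge k_t}$. By Hoeffding's inequality and a union bound, the probability that some query $t<T$ is not $k_t$-blind is at most
$$T(4K+1)^T\big(2Ke^{-n/(32R^2)}+2e^{-n/128}\big).$$
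Choose $n$ so large that this is at most $1/4$. Removing the conditioning gives
$$\mathbb P\big(\text{all }T\text{ queries have }|a_K|<\tfrac12\big)\ge\tfrac34\,\mathbb P\big(\mathrm{Bin}(T,\theta)\le K-1\big).$$
If $T\le K/(2\theta)$, the right side is at least $3/8$ by Markov's inequality. If $T\le\log(1/\delta)/(4\theta)$, it is at least $\frac34(1-\theta)^T\ge\frac34\sqrt\delta$. Both bounds exceed $\delta$, and one of them applies whenever
$$T\le\frac{K+\log(1/\delta)}{8\theta}.\tag{B7}$$
By averaging, the probability also exceeds $\delta$ for some fixed choice of signs.

**Step 6: Scaling.** Put $\lambda=4\ell_0\varepsilon/\nu$, which is at most $1/4$ for small $c$. Define
$$f(x,y)=\frac{\lambda^2}{\ell_0}\bar f(x/\lambda,4y),\qquad\mathcal Y=\{\|y\|\le\tfrac12\},$$
and scale the oracle accordingly. This game is $1$-smooth. Choose
$$K=\lfloor c_1\Delta/\varepsilon^2\rfloor,\qquad\theta=(C_2\varepsilon^2/\sigma)^q,$$
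with $c_1$ small and $C_2$ large. The restriction on $\varepsilon$ ensures $K\ge1$ and $\theta\le1/2$.

The initial gap is at most $C\varepsilon^2K\le\Delta$, and $L\le C\varepsilon\sqrt K\le\sqrt\Delta$. The primal noise is at most $C\varepsilon\le\sigma$. The dual noise has $L^p$ norm at most $C\varepsilon^2\theta^{-1/q}\le\sigma$.

Suppose $|a_K(x/\lambda)|<1/2$ and $\|\nabla\Phi(x)\|\le\varepsilon$. The proximal point $u$ then satisfies $\|u-x\|/\lambda\le\nu/(8\ell_0)$, so $|a_K(u/\lambda)|<1$. By (1) and (B6), $\|\nabla\Phi(x)\|=\|\nabla g(u)\|\ge2\varepsilon$, a contradiction. So no query is $\varepsilon$-stationary on the event of Step 5. Substituting $K$ and $\theta$ into (B7) completes the proof. ∎

## Appendix C. Proofs for Section 5

Constants may now depend on $p,L,\sigma,\Delta$.

### C.1. Lemma 5.1

Take an admissible $\alpha\le L/2$ with $8L^{2-p}\alpha^{2p-2}\le1$. Put $j_t=\eta\|\xi_t^x\|$. After round $t$, replace the updated memory by a fresh one if $M_{t+1}>L^2$ or $j_t>L$.

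Fresh memories satisfy (B2). Hence (4) and (6) hold both before and after a replacement, while (5) and (7) hold with their left sides evaluated before it. At the start of each round $M_t\le L^2$, so $\|v_t\|\le3L$. By Lemma A.2, a fresh memory at $x$ has potential
$$\Phi(x)+\tfrac1{128}g(x)+\alpha^2\le\tfrac{129}{128}\Phi(x)+\tfrac12L^2.\tag{C1}$$
We prove the lemma with
$$Y_t=-\eta\langle v_t,\xi_t^x\rangle+8\min\{j_t^2,Lj_t\}+\alpha^2(2\beta+\omega_t).$$

Suppose $j_t\le L$. A replacement then occurs only if $M_{t+1}>L^2$. By (6) and (C1), it does not increase the potential. The required inequality follows from (7).

Suppose $j_t>L$. Since $\Phi$ is $L$-Lipschitz, (6) and (C1) give
$$P_{t+1}-P_t\le\tfrac{129}{128}L(\eta L+j_t)+\tfrac12L^2\le2Lj_t.$$
On the other hand, using $5\alpha^2\le2Lj_t$,
$$-\tfrac3{16}\eta a_t^2+Y_t\ge(-1-3+8-2)Lj_t=2Lj_t.$$
So the inequality holds in this case too.

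For the moments, note that $\min\{j^2,Lj\}\le L^{2-p}j^p$ and
$$\mathbb E[j_t^p\mid\mathcal F_t]\le(\beta\sigma)^p=\beta\alpha^{2p}.$$
Together with Lemma 4.1, this gives
$$\mathbb E[Y_t\mid\mathcal F_t]\le8L^{2-p}\beta\alpha^{2p}+7\beta\alpha^2\le8\beta\alpha^2.$$
The $p$-th moment bound follows from $|Y_t|\le11Lj_t+\alpha^2(2\beta+|\omega_t|)$. ∎

### C.2. Theorem 5.2

The estimate for $T^\star$ follows from Theorem 4.4, and from Theorem 4.6 applied with initial gap $\min\{\Delta,L^2\}$. It remains to treat unclipped SGDA.

**Step 1: Upper bound.** Take $\alpha=c\varepsilon$ as in Theorem 4.4, so that $c\le1/200$. Let $\varsigma=\inf\{t:a_t\le\varepsilon\}$. For $t<\varsigma$ we have $\frac3{16}\eta a_t^2\ge9\beta\alpha^2$. By Lemma 5.1, the hypotheses of Lemma A.4 hold with
$$U_t=\frac{P_t}{\alpha^2},\qquad X_t=\frac{Y_t-\mathbb E[Y_t\mid\mathcal F_t]}{\alpha^2},\qquad K=1+\frac{2\Delta}{\alpha^2}.$$
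Hence $\mathbb P(\varsigma\ge T)\le\delta$ once $\beta T\ge C(K+(K/\delta)^{1/p})$. Since $\beta\asymp\varepsilon^{2q}$ and $K\asymp\varepsilon^{-2}$, this is the asserted upper bound.

**Step 2: An initial delay.** Fix step sizes for which $T$ rounds succeed with probability at least $1-\delta$ on every instance. Apply Theorem 4.6 with noise level $\sigma/2$, initial gap $\min\{\Delta,L^2/4\}$ and failure probability $1/4$.

We obtain an $L/2$-Lipschitz game $f_0$ and an integer $T_0\asymp\varepsilon^{-2-2q}$. With probability greater than $1/4$, none of the first $T_0$ iterates on $f_0$ is $\varepsilon$-stationary. In particular $T>T_0$. This proves the lower bound for $\delta\ge1/16$, so assume $\delta<1/16$.

**Step 3: A hill with a long descent.** Put
$$E=\sum_{t<T}\eta_t,\qquad h=4\varepsilon^2(E+2),\qquad W=2\sqrt h+4h/L,\qquad J=W+2\varepsilon.$$
Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=0$ and the following continuous, piecewise linear derivative.

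- On $[0,W]$, the graph of $\varphi'$ is a symmetric triangle of area $h$.
- On $[W,J]$, it decreases from $0$ to $-2\varepsilon$.
- On $[J,J+2\varepsilon(E+1)]$, it equals $-2\varepsilon$.
- It returns to $0$ over the next interval of length $2\varepsilon$, and it vanishes everywhere else.

The negative part also has area $h$, so $0\le\varphi\le h$. The triangle has height $2h/W\le L/2$ and slope $4h/W^2\le1$. Thus $\varphi$ is $1$-smooth and, for small $\varepsilon$, $L/2$-Lipschitz.

For $w\in[J,J+2\varepsilon E]$, the proximal point is $w+\varepsilon$. The envelope derivative there is $-2\varepsilon$, so $w$ is not $\varepsilon$-stationary. Noiseless descent that reaches $J$ stays in this interval for the rest of the $T$ rounds.

If $h\le\Delta$, the noiseless game $f(w,y)=\varphi(w)$ started at $J$ belongs to the class and defeats SGDA. Hence $h>\Delta$. For small $\varepsilon$ this implies $E\ge2$ and
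$$J\le Ch\le C\varepsilon^2E.\tag{C2}$$

**Step 4: One jump during the delay.** Consider the game $f_0(x,y)+\varphi(w)$, with primal variable $(x,w)$ and $w_0=0$. While $t<T_0$ and $w_t=0$, let the noise in $w$ equal $\pm J/\eta_t$ with probability $\vartheta_t/2$ each, where
$$\vartheta_t=\min\{1,(\sigma\eta_t/(2J))^p\}.$$
In all other cases this noise is zero. Draw it independently of the noise for $f_0$. Its conditional $L^p$ norm is at most $\sigma/2$, so the combined instance belongs to the class.

Both the unclipped dynamics and the Moreau envelope separate into an $(x,y)$ part and a $w$ part. The run therefore fails if the delay of Step 2 occurs and $w$ jumps to $+J$ in some round $t<T_0$. These two events are independent, so
$$\delta\ge\frac18\Big(1-\exp\Big(-\sum_{t<T_0}\vartheta_t\Big)\Big)\ge\frac1{16}\min\Big\{1,\sum_{t<T_0}\vartheta_t\Big\}.$$
Since $\delta<1/16$, the sum is at most $16\delta<1$, and no $\vartheta_t$ equals $1$.

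The primal steps are nonincreasing, so $T_0^{-1}\sum_{t<T_0}\eta_t\ge E/T$. Jensen's inequality and (C2) give
$$16\delta\ge T_0\Big(\frac{\sigma E}{2JT}\Big)^p\ge\frac{c\,T_0}{(\varepsilon^2T)^p}.$$
Using $1+q/p=q$, we conclude that
$$T\ge c\,\varepsilon^{-2}(T_0/\delta)^{1/p}\ge c\,\varepsilon^{-2q}(\varepsilon^2\delta)^{-1/p}.$$
Together with $T>T_0$, this proves the lower bound. ∎
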